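# Minimax rates for noisy clustering with unknown noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k$-means clustering of a source $X$ from $n$ copies of $Z=X+\epsilon$ when the law of $\epsilon$ is unknown. The source is any distribution on the unit ball of $\mathbb R^d$ whose coordinates are bounded by a given $a\in[d^{-1/2},1]$. Given $X$, the noise coordinates are centred, have variance at most $\sigma^2$, and are independent or merely martingale differences. For fixed $k\ge2$ and $\sigma>0$, we prove that the minimax excess risk is of order
$$\min\Big\{1,\ a^2+\sqrt{d/n}+(\log\log n/\log n)^2\Big\},$$
uniformly in $n$, $d$ and $a$. No density or margin assumption is made. This rate is the square of the minimax rate, also determined here, for estimating all $k$-dimensional projections of the source in Wasserstein distance. Knowing the noise can remove at most the term $a^2$, for every product noise that is independent of the source and has bounded Fisher information in each coordinate.

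## 1. Introduction

Clustering summarizes a distribution by a few representative points. Let $X$ have law $P$ on $\mathbb R^d$. The $k$-means criterion gives a codebook $\mathbf c=(c_1,\dots,c_k)$ the risk
$$R(\mathbf c)=\mathbb E\,\gamma(\mathbf c,X),\qquad \gamma(\mathbf c,x)=\min_{i\le k}\|x-c_i\|^2,$$
and the excess risk $\mathcal E(\mathbf c)=R(\mathbf c)-R^*$, where $R^*=\min R$. This is an instance of minimizing a risk $\mathbb E\,l(g,X)$ over decision rules $g$. Suppose that $P$ is bounded, $k$ is fixed and a direct sample is available. Empirical minimization then has excess risk $O(n^{-1/2})$ in any dimension (Biau et al., 2008), and this order cannot be improved in general (Bartlett et al., 1998). It becomes $O(1/n)$ under the regularity conditions of Pollard (1982), as shown by Levrard (2013).

Here we observe only $n$ independent copies of
$$Z=X+\epsilon .$$
Loustau (2012) introduced this problem and minimized a risk built on a deconvolution kernel. He obtained the rate $n^{-s/(s+2\bar\beta)}$ for an $s$-Hölder density satisfying Pollard's conditions, where $\bar\beta$ is the sum of the degrees of ill-posedness of the $d$ noise coordinates. The exponent was later raised to $s/(s+\bar\beta)$ and attained adaptively (Loustau, 2013; Chichignoud and Loustau, 2014, 2015).

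All these procedures divide by the characteristic function of the noise, which must therefore be known. The conclusion of Loustau (2012) leaves unknown noise as an open direction. Moreover, $\bar\beta$ grows linearly with $d$ for identically distributed noise coordinates. For fixed $s$, the bounds then stop decaying once $d$ is of order $\log n$.

We determine how well one can cluster without knowing the noise, in every dimension. Suppose that $\|X\|\le1$ and $\|X\|_\infty\le a$, where $d^{-1/2}\le a\le 1$. Suppose also that, given $X$, the noise coordinates are martingale differences with variance at most $\sigma^2$. For fixed $k\ge2$ and $\sigma$, put
$$r=\min\Big\{1,\ a+(d/n)^{1/4}+\frac{\log\log n}{\log n}\Big\}.$$
Corollary 9 has three consequences.

- The minimax error for estimating the risks of all $1$-Lipschitz losses that depend on a $k$-dimensional projection is of order $r$.
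- The minimax excess risk of $k$-means is of order $r^2$. The gain from $r$ to $r^2$, which usually requires a margin assumption, holds here without one.
- If $a$ is smaller than a small multiple of the other two terms, the rates are the same for every known product noise with bounded Fisher information. Known Laplace noise is then as hard as unknown noise.

The method rests on the identity $\mathbb Ep(Z)=\mathbb Ep(X)$, which holds for multilinear polynomials $p$ whatever the noise law. We smooth the loss and replace it by its multilinear interpolant on $\{-a,a\}^d$. This amounts to rounding the source at random to the vertices of that cube. Three errors arise: $a$ from rounding, $\log\log n/\log n$ from smoothing, and $(d/n)^{1/4}$ from locating the relevant directions. For $k$-means, each of them enters the excess risk only through its square.

The closest work on unknown noise is that of Gassiat et al. (2022) and Capitao-Miniconi et al. (2023). They recover the source at logarithmic rates in fixed dimension. They assume that the noise is independent of the source and that the components of the source satisfy a dependence condition. We impose no such condition, so the model is not identifiable, and the term $a$ measures by how much.

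Several ingredients come from the study of mixtures and deconvolution. Multilinear moments are standard for finite mixtures of product laws, often under incoherence conditions similar to a small $a$ (Jain and Oh, 2014; Schramm and Weitz, 2015; Gordon et al., 2021). Li et al. (2015) combine subspace estimation with Jackson's approximation theorem for discrete mixtures. Doss et al. (2023) found the term $(d/n)^{1/4}$ for finite mixtures with known Gaussian noise. The scale $\log\log n/\log n$ and the use of moments are familiar for compactly supported sources on the line (Meister, 2007; Wu and Yang, 2020).

Section 2 constructs the corrected loss and proves a general upper bound. Section 3 treats clustering. Section 4 gives the lower bounds and the minimax rates, and Section 5 concludes. Proofs are collected in Section 6.

## 2. General upper bound

Throughout, $n\ge3$ and $L=\log n$. Subscripts on $x$, $X$ and $\epsilon$ denote coordinates. For $S\subset\{1,\dots,d\}$ we write $x_S=\prod_{j\in S}x_j$ and $\partial_S=\prod_{j\in S}\partial_j$. A polynomial is multilinear if it is a linear combination of the $x_S$. Matrices carry the operator norm. The letter $C$ denotes absolute constants, and $C_k$ constants that depend only on $k$.

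**Boundedness assumption (A).** Almost surely, $\|X\|\le1$ and $\|X\|_\infty\le a$, for a given $a\in(0,1]$.

**Noise assumption (NA).** For every $j\le d$,
$$\mathbb E[\epsilon_j\mid X,\epsilon_1,\dots,\epsilon_{j-1}]=0,\qquad \mathbb E[\epsilon_j^2\mid X,\epsilon_1,\dots,\epsilon_{j-1}]\le\sigma^2 .$$

The value $a=1$ allows every source on the unit ball. The value $a=d^{-1/2}$ allows every source on a cube, rescaled to fit in the ball. Assumption (NA) holds for independent additive noise with independent centred coordinates of variance at most $\sigma^2$. It also allows noise that depends on the source, as with rescaled Bernoulli or Poisson counts. No moment beyond the second is required.

**Lemma 1.** *Under (A) and (NA), every multilinear polynomial $p$ satisfies*
$$\mathbb E[p(Z)\mid X]=p(X),\qquad \operatorname{Var}(p(Z)\mid X)\le\sum_{S\ne\emptyset}\sigma^{2|S|}\big(\partial_Sp(X)\big)^2 .$$

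Let $\mathcal L_k$ be the class of functions $f(x)=\psi(U^\top x)$, where $U$ is a $d\times k$ matrix with $\|U\|\le1$ and $\psi:\mathbb R^k\to\mathbb R$ is $1$-Lipschitz. Writing $Pf=\int f\,dP$, set
$$\mathcal W_k(P,Q)=\sup_{f\in\mathcal L_k}|Pf-Qf| .$$
This is the largest $1$-Wasserstein distance between projections of $P$ and $Q$ of dimension at most $k$ (see Paty and Cuturi, 2019; Niles-Weed and Rigollet, 2022). Some restriction of this kind is needed. The uniform law on $\{\pm d^{-1/2}\}^d$ can be read as pure source or as pure noise, so even $\mathbb E\|X\|^2$ is not identifiable.

**The corrected loss.** Fix a tuning parameter $\lambda>0$ and put
$$T=\frac1{50\lambda},\qquad h=\frac kT,\qquad m=\lceil5T\rceil .$$
Let $W\in\mathbb R^k$ have independent coordinates with the Jackson density
$$K(x)=\frac3{8\pi}\Big(\frac{\sin(x/4)}{x/4}\Big)^4 .$$
This density is even, has variance $12$, and has Fourier transform supported in $[-1,1]$. Given $f\in\mathcal L_k$ with a fixed representation $(\psi,U)$, we proceed in three steps.

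1. Smooth $f$ into $f_h(x)=\mathbb E\,\psi(U^\top x+hW)$.
2. Form the multilinear interpolant
$$p(x)=\sum_{y\in\{-a,a\}^d}f_h(y)\prod_{j=1}^d\frac{1+x_jy_j/a^2}{2}.\tag{1}$$
3. Let $f^\lambda$ be the sum of the monomials of $p$ of degree at most $m$.

The *rounding of $X$ at level $a$* is the vector $Y\in\{-a,a\}^d$ whose coordinates, given $X$, are independent with means $X_j$. As usual for multilinear extensions (O'Donnell, 2014), formula (1) says that $p(X)=\mathbb E[f_h(Y)\mid X]$.

The variance of $f^\lambda(Z)$ stays under control as long as $\lambda$ is at least
$$\lambda_n=\begin{cases}\sigma/\sqrt L&\text{if }\sigma^2L\le1,\\ \min\{1,\ \log(e\sigma^2L)/L\}&\text{otherwise.}\end{cases}$$
For fixed $\sigma$, we have $\lambda_n\asymp\log\log n/\log n$.

**Lemma 2.** *Assume (A), (NA) and $\max(\lambda_n,n^{-1/10})\le\lambda\le1/(50k)$. For every $f\in\mathcal L_k$,*
$$|\mathbb Ef^\lambda(Z)-\mathbb Ef_h(Y)|\le 2500\lambda^2,\qquad \operatorname{Var}f^\lambda(Z)\le2n^{1/5}.$$

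Since only variances are bounded, we estimate expectations by medians of means (see Lugosi and Mendelson, 2019). To handle $N$ functions with $n'$ observations, form $B=\lceil\log N\rceil+2$ disjoint blocks of size $\lfloor n'/B\rfloor$. Let $\operatorname{MOM}(p)$ be a median of the $B$ block averages of $p$.

**Lemma 3.** *If $B\le n'$ and $\operatorname{Var}p_i(Z)\le v$ for $i\le N$, then*
$$\mathbb E\max_{i\le N}|\operatorname{MOM}(p_i)-\mathbb Ep_i(Z)|\le16\sqrt{vB/n'} .$$

We split the sample into two parts, each of size at least $n/3$. The first part is used to reduce the dimension.

**Lemma 4.** *Assume (A) and (NA). From the first part of the sample, and without knowing $\sigma$, one can construct a subspace $\hat H$ of dimension at most $D=\lceil\lambda^{-2}\rceil$ such that*
$$\theta:=\sup_{u\perp\hat H,\ \|u\|\le1}\int\langle u,x\rangle^2dP(x)$$
*satisfies $\mathbb E\theta\le\lambda^2+8a^2+C(1+\sigma^2)\sqrt{d/n}$.*

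Given a finite family $\mathcal F\subset\mathcal L_k$ that depends on $\hat H$, we compute $\hat\mu(f)=\operatorname{MOM}(f^\lambda)$ for $f\in\mathcal F$ on the second part of the sample.

In this section, $\mathcal F$ consists of the functions $\psi(U^\top x)$ obtained from two minimal $\lambda$-nets. The first covers the matrices $U$ of norm at most $1$ with columns in $\hat H$. The second covers the $1$-Lipschitz functions $\psi$ vanishing at $0$, in the supremum norm on the unit ball of $\mathbb R^k$. Define
$$\hat P\in\arg\min_Q\ \max_{f\in\mathcal F}|Qf-\hat\mu(f)|,\tag{2}$$
where $Q$ ranges over probability measures on the unit ball of $\hat H$.

All selections are taken measurable. If $\lambda>1/(50k)$, or if a median of means needs more blocks than there are observations, our procedures return a trivial answer: the zero subspace, the point mass at $0$ or the zero codebook.

**Theorem 5.** *Assume (A) and (NA). Let $k\ge1$ and $\lambda\ge\max(\lambda_n,n^{-1/(10k)})$. Then*
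$$\mathbb E\,\mathcal W_k(\hat P,P)\le C_k\Big(a+\lambda+(1+\sigma)(d/n)^{1/4}\Big).$$

Suppose that $l(g,\cdot)\in\mathcal L_k$ for every decision rule $g$. A minimizer of $g\mapsto\hat Pl(g,\cdot)$ then has excess risk at most $2\mathcal W_k(\hat P,P)$. Theorem 5 therefore covers risk minimization with errors in variables for all such losses at once.

The noise enters only through the constraint $\lambda\ge\lambda_n$. The choice $\lambda=2\log\log n/\log n$ uses no information on the noise, and it is admissible for every fixed $\sigma$ and $k$ once $n$ is large.

## 3. Application to noisy clustering

The clustering loss can be written as
$$\gamma(\mathbf c,x)=\|x\|^2-2\phi_{\mathbf c}(x),\qquad \phi_{\mathbf c}(x)=\max_{i\le k}\Big(\langle x,c_i\rangle-\tfrac12\|c_i\|^2\Big).$$
The unidentifiable term $\mathbb E\|X\|^2$ does not depend on $\mathbf c$. With $\Phi^*=\max_{\mathbf c}\mathbb E\phi_{\mathbf c}(X)$, we have
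$$\mathcal E(\mathbf c)=2\big(\Phi^*-\mathbb E\phi_{\mathbf c}(X)\big).$$

If the centres lie in the unit ball, then $\phi_{\mathbf c}\in\mathcal L_k$. To see this, let the nonzero columns of $U$ be an orthonormal basis of the span of the centres, and put $\psi(y)=\phi_{\mathbf c}(Uy)$. We always use this representation, for which
$$(\phi_{\mathbf c})_h(x)=\mathbb E\,\phi_{\mathbf c}(x+hUW).\tag{3}$$

Theorem 5 thus applies, but it gives a bound linear in $a$ and $\lambda$. The function $\phi_{\mathbf c}$ has kinks on the Voronoi boundaries, so its smoothing bias is of first order when $P$ puts mass there. The next lemma shows that this can happen only for a poor codebook.

**Lemma 6.** *Let $\|X\|_\infty\le a$, and let $Y$ be the rounding of $X$ at level $a$. Let $V$ be centred, square integrable and independent of $(X,Y)$. For every $\mathbf c\in(\mathbb R^d)^k$,*
$$\Phi^*-\tfrac12\mathcal E(\mathbf c)\ \le\ \mathbb E\phi_{\mathbf c}(Y+V)\ \le\ \Phi^*-\tfrac14\mathcal E(\mathbf c)+4ka^2+\mathbb E\|V\|^2 .$$

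This inequality takes the place of Pollard's conditions. It requires neither a density nor uniqueness of the optimal codebook. It can be seen as a quantitative form of the fact that optimal Voronoi boundaries carry no mass (Graf and Luschgy, 2000, Theorem 4.2).

Let $\mathcal C$ be the set of codebooks whose centres belong to a minimal $\lambda$-net of the unit ball of $\hat H$. Take $\mathcal F=\{\phi_{\mathbf c}:\mathbf c\in\mathcal C\}$ and define
$$\hat{\mathbf c}\in\arg\max_{\mathbf c\in\mathcal C}\hat\mu(\phi_{\mathbf c}).\tag{4}$$

**Theorem 7.** *Assume (A) and (NA), and let $\lambda\ge\max(\lambda_n,n^{-1/10})$. Then*
$$\mathbb E\,\mathcal E(\hat{\mathbf c})\le C\Big(ka^2+k^3\lambda^2+k(1+\sigma^2)\sqrt{d/n}\Big).$$

For fixed $k$, this is the square of the bound in Theorem 5. The noise may have norm of order $\sigma\sqrt d$ while the source has norm at most $1$. The codebook can therefore be learnt even when individual observations cannot be assigned reliably to clusters.

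## 4. Lower bounds and minimax rates

In this section $d^{-1/2}\le a\le1$. Define the minimax risks
$$\mathfrak W=\inf_{\hat P}\sup\mathbb E\,\mathcal W_k(\hat P,P),\qquad \mathfrak R=\inf_{\hat{\mathbf c}}\sup\mathbb E\,\mathcal E(\hat{\mathbf c}).$$
The infima run over all estimators, possibly randomized. The suprema run over all laws of $(X,\epsilon)$ satisfying (A) and (NA). Statements on $\mathfrak W$ are for $k\ge1$, and statements on $\mathfrak R$ are for $k\ge2$.

We write $\mathfrak W_\eta$ and $\mathfrak R_\eta$ for the same quantities when $\epsilon$ is independent of $X$ and has a known density $\eta$ of the following kind.

**Regular noise (RN).** The density $\eta$ is a product of centred densities $\eta_j$ of variance at most $\sigma^2$. Each $\sqrt{\eta_j}$ is absolutely continuous, and its Fisher information satisfies $4\int((\sqrt{\eta_j})')^2\le\iota/\sigma^2$ for a constant $\iota\ge1$.

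Gaussian noise satisfies (RN) with $\iota=1$, and Laplace noise with $\iota=2$. Put
$$\delta_n=\min\big\{1,\ \lambda_n+\sigma(d/n)^{1/4}\big\}.$$

**Theorem 8.** *Let $n\ge3$, $d\ge1$, $\sigma>0$ and $d^{-1/2}\le a\le1$.*

*(i) For some $c>0$ depending only on $k$,*
$$\mathfrak W\ge c\min(a,\sigma),\qquad \mathfrak R\ge c\min(a,\sigma)^2 .$$
*This holds even if the noise is required to be independent of $X$ and to have independent coordinates.*

*(ii) For some $c>0$ depending only on $k$ and $\iota$, every $\eta$ satisfying (RN) has*
$$\mathfrak W_\eta\ge c\,\delta_n-d^{-1/2},\qquad \mathfrak R_\eta\ge c\,\delta_n^2-d^{-1}.$$

Combining the upper and lower bounds gives the main result.

**Corollary 9.** *Fix $k$ and $\sigma_0>0$. Uniformly in $n\ge3$, $d\ge1$, $a\in[d^{-1/2},1]$ and $\sigma\ge\sigma_0$,*
$$\mathfrak W\asymp a+\delta_n,\qquad \mathfrak R\asymp a^2+\delta_n^2 .$$
*Moreover, for every $\eta$ satisfying (RN), with constants that also depend on $\iota$,*
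$$\mathfrak W\asymp a+\mathfrak W_\eta,\qquad \mathfrak R\asymp a^2+\mathfrak R_\eta .$$

For fixed $\sigma$, uniformly consistent clustering with unknown noise is thus possible exactly when $a\to0$ and $d/n\to0$. For sources on the cube, where $a=d^{-1/2}$, knowing a regular noise does not improve the rate once $d$ exceeds a large multiple of $(\log n/\log\log n)^2$.

The bounds also match in a range of vanishing noise levels. Suppose that $a\le\sigma\le L^{-1/2}$ and $\sigma^2/L\ge\sqrt{d/n}+n^{-1/5}$. Theorems 7 and 8 then give $\mathfrak R\asymp a^2+\sigma^2/\log n$, with constants depending only on $k$.

The term $a$ does come from not knowing the noise. Suppose the noise is known to be $N(0,\sigma^2I_d)$. Let $Jx=N^{-1/2}(x,\dots,x)\in\mathbb R^{Nd}$, and let $G$ be an independent standard Gaussian vector in $\mathbb R^{Nd}$. Then $JZ+\sigma(I_{Nd}-JJ^\top)G$ is an observation of $JX$ with noise $N(0,\sigma^2I_{Nd})$, and $\|JX\|_\infty\le N^{-1/2}$. The dimension enters the upper bounds only through Lemma 4, whose construction can be carried out in the $d$-dimensional range of the isometry $J$. Taking $N\ge\lambda^{-2}$ removes $a$ from Theorems 5 and 7.

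## 5. Conclusion

Under (A) and (NA), with $k$ fixed and the noise level bounded below, the minimax excess risk of noisy clustering is now known up to constants. Compared with any known regular noise, ignorance of the noise law costs at most an additive term of order $a^2$. Multilinear interpolation replaces the deconvolution kernel, and Lemma 6 replaces the margin assumption.

These are worst-case results over sources with no smoothness. They neither improve nor contradict the polynomial rates available for smooth densities and known ordinary smooth noise in fixed dimension.

Several questions remain. The procedures (2) and (4) search over large nets, and we make no claim of computational efficiency. We do not know the sharp dependence on $k$, or the rate for every sequence $\sigma\to0$. It would also be useful to know how much the term $a^2$ decreases when the clusters are well separated.

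## 6. Proofs

We use repeatedly that, for $w\in\mathbb R_+^d$ and an integer $s\ge0$,
$$\sum_{|S|=s}w_S\le\frac{(w_1+\dots+w_d)^s}{s!}.\tag{5}$$

### 6.1 Proof of Lemma 1

Taylor's formula gives $p(Z)=\sum_S\partial_Sp(X)\epsilon_S$. We show by induction on $j$ that any sum $A=\sum_{S\subset\{1,\dots,j\}}b_S\epsilon_S$ with bounded $X$-measurable coefficients satisfies
$$\mathbb E[A\mid X]=b_\emptyset,\qquad \mathbb E[A^2\mid X]\le\sum_S\sigma^{2|S|}b_S^2 .$$
This is clear for $j=0$. For $j\ge1$, write $A=A_0+\epsilon_jA_1$, where $A_0$ and $A_1$ are sums of the same form for $j-1$. Given $X,\epsilon_1,\dots,\epsilon_{j-1}$, the variable $A$ has mean $A_0$ and second moment at most $A_0^2+\sigma^2A_1^2$. The induction hypothesis applied to $A_0$ and $A_1$ proves the claim. Subtracting $b_\emptyset^2$ gives the variance bound. ∎

### 6.2 Proof of Lemma 2

The assumptions give $T\ge k\ge1$, $h\le1$ and $m\le6T$.

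**Derivatives of $f_h$.** Bernstein's inequality states that $\|g'\|_1\le\|g\|_1$ when $g$ is integrable with Fourier transform supported in $[-1,1]$ (Boas, 1954, Chapter 11). Hence $\|K^{(s)}\|_1\le1$ for all $s$.

Let $F(y)=\mathbb E\psi(y+hW)$. Put one derivative on $\psi$ and the others on the kernel. Every partial derivative of $F$ of order $s\ge1$ is then bounded by $h^{1-s}\le h^{-s}$.

Set $t_j=h^{-1}\sum_{i\le k}|U_{ji}|$. By the chain rule, $|\partial_Sf_h|\le t_S$ for $S\ne\emptyset$. Moreover,
$$\|t\|^2\le kh^{-2}\sum_{j,i}U_{ji}^2\le k^2h^{-2}=T^2 .$$

**Derivatives of $p$.** Let $x\in[-a,a]^d$ and $S\ne\emptyset$. Differentiating (1) shows that $\partial_Sp(x)$ is a convex combination of mixed divided differences of $f_h$ in the coordinates of $S$. Each of these is the average of $\partial_Sf_h$ over a face of the cube. Thus
$$|\partial_Sp(x)|\le t_S.\tag{6}$$
At $x=0$, this bounds the coefficient of $x_S$ in $p$ by $t_S$.

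**Truncation.** If $\|x\|\le1$, then $\sum_jt_j|x_j|\le T$. By (5), for every $S$, including $S=\emptyset$,
$$|\partial_S(p-f^\lambda)(x)|\le t_S\sum_{s\ge0,\ s>m-|S|}\frac{T^s}{s!}\le t_S\,2^{|S|-m}e^{2T}\le t_S\,2^{|S|}e^{-T}.\tag{7}$$
The last step uses $5\log2>3$.

Lemma 1 gives $\mathbb Ef^\lambda(Z)=\mathbb Ef^\lambda(X)$, and $\mathbb Ep(X)=\mathbb Ef_h(Y)$. By (7) with $S=\emptyset$, the bias is at most $e^{-T}\le T^{-2}=2500\lambda^2$.

**Variance.** By (6) and (7), we have $|f^\lambda(X)-p(0)|\le T+1$, and $|\partial_Sf^\lambda(X)|\le3^{|S|}t_S$ for $S\ne\emptyset$. Derivatives with $|S|>m$ vanish. Lemma 1 and (5) yield
$$\operatorname{Var}f^\lambda(Z)\le(T+1)^2+\sum_{s=1}^m\frac{(9\sigma^2T^2)^s}{s!}.$$
The first term is at most $n^{1/5}$, because $\lambda\ge n^{-1/10}$.

If $\sigma^2L\le1$, then $\sigma T\le\sqrt L/50$, and the sum is at most $e^{9L/2500}$.

Otherwise, put $\ell=\log(e\sigma^2L)\ge1$. Since $\lambda_n\le\lambda<1$, we have $T\le L/(50\ell)$. The sum is then at most
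$$(\sigma^2L)^m e^{9T^2/L}\le\exp\big(6T\ell+9T^2/L\big)\le\exp\Big(\frac{6L}{50}+\frac{9L}{2500}\Big)\le n^{1/5}.\qquad∎$$

### 6.3 Proof of Lemma 3

Put $t_0=\sqrt{8vB/n'}$. Each block has at least $n'/(2B)$ points. By Chebyshev's inequality, a block average deviates by more than $t$ with probability at most $t_0^2/(4t^2)$.

If the median deviates by more than $t$, at least $B/2$ blocks do. For $t\ge t_0$, this has probability at most $(t_0/t)^B$. Since $N\le e^B$, the maximum over the $N$ functions exceeds $t$ with probability at most $(et_0/t)^B$. Integrating and using $B\ge2$ bounds its expectation by $2et_0\le16\sqrt{vB/n'}$. ∎

### 6.4 Proof of Lemma 4

Since $\theta\le1$, we may assume $n\ge15d$. Let $\Sigma=\mathbb EXX^\top$. For a unit vector $u$, put
$$q_u(z)=\sum_{i\ne j}u_iu_jz_iz_j=z^\top\big(uu^\top-\operatorname{diag}(u_j^2)\big)z .$$
This polynomial is multilinear. The matrix has norm at most $1$, being a difference of two positive semidefinite matrices of norm at most $1$. By Lemma 1,
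$$|\mathbb Eq_u(Z)-u^\top\Sigma u|\le a^2,\qquad \operatorname{Var}q_u(Z)\le1+4\sigma^2+2\sigma^4 .$$

Let $\mathcal U$ be a $1/4$-net of the unit sphere with at most $9^d$ points. Every symmetric matrix $A$ satisfies $\|A\|\le2\max_{u\in\mathcal U}|u^\top Au|$ (Vershynin, 2018, Chapter 4). Lemma 3 applies with $B\le5d$, so
$$\Delta_0:=\max_{u\in\mathcal U}|\operatorname{MOM}(q_u)-\mathbb Eq_u(Z)|$$
has expectation at most $C(1+\sigma^2)\sqrt{d/n}$.

Choose a symmetric matrix $\hat\Sigma$ minimizing $\max_{u\in\mathcal U}|u^\top\hat\Sigma u-\operatorname{MOM}(q_u)|$. Since $\Sigma$ is a competitor, $\|\hat\Sigma-\Sigma\|\le4(\Delta_0+a^2)$.

If $D\ge d$, take $\hat H=\mathbb R^d$, so that $\theta=0$. Otherwise let $\hat H$ be spanned by $D$ leading eigenvectors of $\hat\Sigma$. As $\operatorname{tr}\Sigma\le1$, the $(D+1)$th largest eigenvalue of $\Sigma$ is at most $1/D$. Weyl's inequality gives
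$$\theta\le1/D+2\|\hat\Sigma-\Sigma\|\le\lambda^2+8a^2+8\Delta_0.\qquad∎$$

### 6.5 Proof of Theorem 5

In this proof and that of Theorem 7, all losses are at most $4$. By the cardinality bounds below, the trivial answers occur only when the claimed bound exceeds a constant. We may therefore ignore those cases.

Let $\mathcal F$ depend on the first part of the sample, with $\log|\mathcal F|\le\Lambda$ for a deterministic $\Lambda\ge1$. Put
$$\Delta=\max_{f\in\mathcal F}|\hat\mu(f)-\mathbb Ef_h(Y)|,$$
where the inner expectation is over $Y$ only. Lemmas 2 and 3, applied conditionally on the first part, give
$$\mathbb E\Delta\le C\big(\lambda^2+n^{-2/5}\sqrt\Lambda\big).\tag{8}$$

For the family in (2), the net of matrices has at most $(3/\lambda)^{kD}$ elements, by comparison of volumes. The net of Lipschitz functions has at most $\exp(C_k\lambda^{-k})$ elements (Kolmogorov and Tikhomirov, 1959). We can take $\Lambda=C_k\lambda^{-k-2}\le C_kn^{3/10}$, so that
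$$\mathbb E\Delta\le C_k(\lambda^2+n^{-1/4})\le C_k\lambda .$$

Let $\Pi$ be the orthogonal projection on $\hat H$, and let $P'$ be the law of $\Pi X$. Then
$$\mathcal W_k(P,P')\le\sup_{\|U\|\le1}\int\|U^\top(x-\Pi x)\|\,dP(x)\le\sqrt{k\theta}.$$

For $f\in\mathcal F$ we have $P'f=Pf$. Given $X$, the coordinates of $Y-X$ are independent and centred, with variance at most $a^2$. Hence
$$|\mathbb Ef_h(Y)-P'f|\le\mathbb E\|U^\top(Y-X)+hW\|\le\sqrt{k(a^2+12h^2)} .$$

The measure $P'$ is a competitor in (2). On the unit ball of $\hat H$, every $f\in\mathcal L_k$ with $f(0)=0$ is within $2\lambda$ of an element of $\mathcal F$. Therefore
$$\mathcal W_k(\hat P,P')\le4\lambda+2\Delta+2\sqrt{k(a^2+12h^2)} .$$
Since $h=50k\lambda$, the triangle inequality, Jensen's inequality and Lemma 4 complete the proof. ∎

### 6.6 Proof of Lemma 6

The function $\phi_{\mathbf c}$ is convex and $\mathbb E[Y+V\mid X]=X$. Jensen's inequality gives
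$$\mathbb E\phi_{\mathbf c}(Y+V)\ge\mathbb E\phi_{\mathbf c}(X)=\Phi^*-\tfrac12\mathcal E(\mathbf c).$$

For the upper bound, we first replace the rounding error by a perturbation independent of $X$. If $\xi$ is centred with values in $[-2a,2a]$ and $g$ is convex, then $\mathbb Eg(\xi)\le\frac12(g(2a)+g(-2a))$. This is the chord argument of Hoeffding (1963). Apply it to the coordinates of $Y-X$ one at a time, conditionally on $X$ and $V$. With $\omega$ an independent vector of uniform signs, we get
$$\mathbb E\phi_{\mathbf c}(Y+V)\le\mathbb E\phi_{\mathbf c}(X+2a\omega+V)=\mathbb E\phi_{\mathbf c}(X+\zeta).$$
Here $\zeta$ is the projection of $2a\omega+V$ on the span of the centres. It is centred and independent of $X$, and $\mathbb E\|\zeta\|^2\le4ka^2+\mathbb E\|V\|^2$.

Next, translating the source has the same effect as translating the codebook. For every fixed $v$,
$$\mathbb E\gamma(\mathbf c,X+v)=R(c_1-v,\dots,c_k-v)\ge R^* .$$
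Averaging over $v=2\zeta$ gives
$$\mathbb E\|X\|^2+4\mathbb E\|\zeta\|^2-2\mathbb E\phi_{\mathbf c}(X+2\zeta)\ge\mathbb E\|X\|^2-2\Phi^* .$$
Thus $\mathbb E\phi_{\mathbf c}(X+2\zeta)\le\Phi^*+2\mathbb E\|\zeta\|^2$. Finally, by convexity,
$$\mathbb E\phi_{\mathbf c}(X+\zeta)\le\tfrac12\mathbb E\phi_{\mathbf c}(X)+\tfrac12\mathbb E\phi_{\mathbf c}(X+2\zeta)\le\Phi^*-\tfrac14\mathcal E(\mathbf c)+\mathbb E\|\zeta\|^2.\qquad∎$$

### 6.7 Proof of Theorem 7

We first find a good codebook in $\mathcal C$. Let $\mathbf c^*$ be optimal, with centres in the unit ball, and let $A_1,\dots,A_k$ be a nearest-centre partition for it. Optimality implies $\int_{A_i}(x-c_i^*)\,dP=0$.

Choose $\mathbf c^\circ\in\mathcal C$ with $\|c_i^\circ-\Pi c_i^*\|\le\lambda$ for all $i$. Assigning $A_i$ to $c_i^\circ$ gives
$$\mathcal E(\mathbf c^\circ)\le\sum_iP(A_i)\|c_i^*-c_i^\circ\|^2\le\lambda^2+\sum_iP(A_i)\|c_i^*-\Pi c_i^*\|^2 .$$
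If $c_i^*\notin\hat H$, let $u$ be the unit vector along $c_i^*-\Pi c_i^*$. By Jensen's inequality, the $i$th term of the last sum is
$$P(A_i)\langle u,c_i^*\rangle^2\le\int_{A_i}\langle u,x\rangle^2dP\le\theta .$$
Hence $\mathcal E(\mathbf c^\circ)\le\lambda^2+k\theta$.

By (4), $\mathbb E(\phi_{\hat{\mathbf c}})_h(Y)\ge\mathbb E(\phi_{\mathbf c^\circ})_h(Y)-2\Delta$, where the expectations are over $Y$ only. In view of (3), Lemma 6 applies to each side with $V=hUW$, for the matrix $U$ of the corresponding codebook. Since $\mathbb E\|V\|^2\le12kh^2$, we obtain
$$\mathcal E(\hat{\mathbf c})\le2\mathcal E(\mathbf c^\circ)+8\Delta+16ka^2+48kh^2 .$$

Here $\log|\mathcal C|\le kD\log(3/\lambda)\le Ckn^{1/5}L$. By (8),
$$\mathbb E\Delta\le C\big(\lambda^2+n^{-3/10}\sqrt{kL}\big)\le C\sqrt k\,\lambda^2 .$$
Lemma 4 and $h=50k\lambda$ finish the proof. ∎

### 6.8 Proof of Theorem 8

Subscripts on $R$, $R^*$ and $\mathcal E$ now indicate the source. Put $u_0=d^{-1/2}(1,\dots,1)$, so that $\|u_0\|_\infty\le a$. We often use the fact that two points at distance $t$ that share a centre contribute at least $t^2/2$ to a sum of losses.

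We also use two standard bounds (see Tsybakov, 2009, Chapter 2).

- *Le Cam.* Suppose that the losses of every decision under two hypotheses sum to at least $\varrho$. If the two sample laws are within $1/2$ in total variation, the minimax risk is at least $\varrho/4$.
- *Fano.* Suppose that the same separation holds for every pair among $N$ hypotheses. If each sample law has Kullback–Leibler divergence at most $\mathcal K$ from a common law, the minimax risk is at least $\frac\varrho2\big(1-\frac{\mathcal K+\log2}{\log N}\big)$.

**Part (i).** Let $b=\min(a,\sigma)/(9k^{3/2})$, let $\mathbf e_1$ be the first basis vector, and let $\omega,\omega'$ be independent uniform signs. For an independent vector $X^0$, consider
$$Z=X^0+b\omega\mathbf e_1+\tfrac b2\omega'\mathbf e_1 .$$
We may regard either $X^0+b\omega\mathbf e_1$ or $X^0+\frac b2\omega'\mathbf e_1$ as the source, and the remaining term as the noise. Call the two source laws $P_1$ and $P_2$. They give the same law of $Z$.

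For $\mathfrak W$, take $X^0=0$. The function $|x_1|$ shows that $\mathcal W_k(P_1,P_2)\ge b/2$, and Le Cam's bound applies.

For $\mathfrak R$, take $X^0$ uniform on $\{iu_0/(2k):1\le i\le k-1\}$. Both sources satisfy (A). Their supports together form $k-1$ groups of four points, and
$$\Gamma(\mathbf c):=2(k-1)\big(R_{P_1}(\mathbf c)+R_{P_2}(\mathbf c)\big)$$
is the sum of $\gamma(\mathbf c,\cdot)$ over all these points. Each source can be coded with two centres in one group and one centre in each other group. Hence
$$2(k-1)(R_{P_1}^*+R_{P_2}^*)\le\tfrac52(k-2)b^2 .$$

Now fix $\mathbf c$ and assign each point to a nearest centre. Distinct groups are at distance at least $1/(4k)$. If some centre serves two groups, then $\Gamma(\mathbf c)\ge1/(32k^2)\ge\frac52kb^2$.

Otherwise, $k-2$ groups have a single centre each, and each costs at least $\frac52b^2$. The last group has at most two centres and costs at least $b^2/8$.

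In both cases $\mathcal E_{P_1}(\mathbf c)+\mathcal E_{P_2}(\mathbf c)\ge b^2/(16k)$. Le Cam's bound proves (i).

**Part (ii).** We may assume $d\ge64$, since otherwise the claim is trivial for $c\le1/64$. Put $\rho=1/(4k)$ and $I=\iota/\sigma^2$.

*Step 1: reduction to two centres.* Let $Q$ satisfy (A) and be supported in the ball $\mathcal B$ of radius $\rho$ about $0$. Set
$$P=\frac1{k-1}\Big(Q+\sum_{i=1}^{k-2}\delta_{iu_0/k}\Big),$$
where $\delta_x$ is the point mass at $x$. Then $P$ satisfies (A), and a noisy sample from $P$ can be simulated from a noisy sample from $Q$. Using $k$ centres for $P$ and two for $Q$, we have $(k-1)R_P^*\le R_Q^*$.

Given a $k$-point codebook $\mathbf c$, define a two-point codebook $\mathbf c'$ as follows. Suppose that each of the $k-2$ added atoms has a centre within distance $\rho$. Remove one such centre per atom, and project the two remaining centres on $\mathcal B$. The removed centres are at distance at least $2\rho$ from $\mathcal B$, so $\gamma(\mathbf c',\cdot)\le\gamma(\mathbf c,\cdot)$ on $\mathcal B$. If some added atom has no such centre, then $(k-1)R_P(\mathbf c)\ge\rho^2$, and we take $\mathbf c'=(0,0)$.

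In both cases $R_Q(\mathbf c')\le(k-1)R_P(\mathbf c)$, and therefore $\mathcal E_Q(\mathbf c')\le(k-1)\mathcal E_P(\mathbf c)$. For clustering, it thus suffices to treat two centres and sources in $\mathcal B$.

*Step 2: likelihoods of sources on a discrete cube.* Fix $b>0$ and put
$$\eta_j^\pm=\eta_j(\cdot\mp b),\qquad \bar\eta_j=\frac{\eta_j^++\eta_j^-}2,\qquad r_j=\frac{\eta_j^+-\eta_j^-}{\eta_j^++\eta_j^-},$$
with $0/0=0$. Then $\int r_j\bar\eta_j=0$, and
$$\chi_j:=\int r_j^2\bar\eta_j\le\int\Big(\sqrt{\eta_j^+}-\sqrt{\eta_j^-}\Big)^2\le4b^2\int\big((\sqrt{\eta_j})'\big)^2\le Ib^2 .$$

Suppose that $X$ has independent coordinates in $\{-b,b\}$ with means $bv_j$. The density of $Z$ with respect to $\bar\eta=\bigotimes_j\bar\eta_j$ is then
$$\prod_j\big(1+v_jr_j(z_j)\big)=\sum_Sv_S\,r_S(z).\tag{9}$$
The functions $r_S(z)=\prod_{j\in S}r_j(z_j)$ are orthogonal in $L^2(\bar\eta)$, with squared norms $\chi_S$.

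*Step 3: the term $\sigma(d/n)^{1/4}$.* Let $\alpha^2=\min\{\rho^2,\sqrt{d/n}/(4I)\}$ and $b=\alpha/\sqrt d$. Take a maximal set $\mathcal V\subset\{-1,1\}^d$ such that $|\langle v,v'\rangle|\le d/2$ for distinct $v,v'\in\mathcal V$. By Hoeffding's inequality, $|\mathcal V|\ge e^{d/8}/2\ge e^{d/9}$.

Let $Q_v$ be uniform on $\{bv,-bv\}$. By (9) and (5), the divergence of one observation from $\bar\eta$ is at most
$$\log\sum_{|S|\text{ even}}\chi_S\le\log\cosh(I\alpha^2)\le\frac{I^2\alpha^4}2\le\frac d{32n}.$$

For distinct $v,v'\in\mathcal V$, the function $|\langle v,x\rangle|/\sqrt d$ gives $\mathcal W_k(Q_v,Q_{v'})\ge\alpha/2$. The four points $\pm bv,\pm bv'$ are at mutual distance at least $\alpha$, and both optimal risks vanish. So every two-point codebook satisfies $\mathcal E_{Q_v}+\mathcal E_{Q_{v'}}\ge\alpha^2/4$.

Since $(d/32+\log2)/(d/9)\le1/2$, Fano's bound and Step 1 give
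$$\mathfrak W_\eta\ge\alpha/8,\qquad \mathfrak R_\eta\ge\alpha^2/(16k).\tag{10}$$

*Step 4: two indistinguishable sources.* Put $\ell=\min\{L,1+\log_+(\sigma^2L)\}$ and $w=\min(1,\sigma\sqrt L)$. Then
$$\lambda_n=\frac{w\ell}L,\qquad \frac{w^2}{\sigma^2L}\le e^{1-\ell}.$$
Choose an odd integer $M\in[4L/\ell,6L/\ell]$, and let $\kappa=\lambda_n/(6\sqrt\iota)$. Then $M\ge5$ and $M\kappa\le1$. Define the signed measure
$$\tau=\binom M{(M-1)/2}^{-1}\sum_{i=0}^M(-1)^i\binom Mi\delta_{(i-M/2)\kappa}.$$
It annihilates polynomials of degree less than $M$, and its atoms have absolute mass at most $1$. Its positive and negative parts $\tau_\pm$ are mirror images of each other. The identity $\sum_{i\le j}(-1)^i\binom Mi=(-1)^j\binom{M-1}j$ gives
$$|\tau((0,\infty))|=\frac{M+1}{2M}\ge\frac12.\tag{11}$$

Let $\nu_\pm$ be any two probability measures on $[-1,1]$ whose difference is a multiple of $\tau$. Let $Q_\pm^0$ be the law of $\rho\xi u_0$ with $\xi\sim\nu_\pm$. Let $Q_\pm$ be the law of its rounding at level $b=\rho/\sqrt d$. The sources $Q_\pm$ satisfy (A) and are supported in $\mathcal B$.

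By (9), the densities of $Z$ under $Q_+$ and $Q_-$ differ by
$$\sum_Sr_S\int\xi^{|S|}\,d(\nu_+-\nu_-).$$
The integral vanishes for $|S|<M$, and otherwise has absolute value at most $2(M\kappa/2)^{|S|}$. Put $y=I\rho^2M^2\kappa^2/4$. Our choices give
$$\frac{ey}M\le\frac{e\ell}{24}\cdot\frac{w^2}{\sigma^2L}\le\frac{e^2}{24}\,\ell e^{-\ell}\le\frac12e^{-\ell/2}.$$
By the Cauchy–Schwarz inequality and (5), the total variation distance for one observation satisfies
$$\mathrm{TV}^2\le\sum_{s\ge M}\frac{y^s}{s!}\le\Big(\frac{ey}M\Big)^M\le2^{-M}e^{-M\ell/2}\le\frac1{4n^2}.$$
The laws of the two samples are therefore within $1/2$ in total variation.

*Step 5: the term $\lambda_n$ for $\mathcal W_k$.* Take $\nu_\pm=\tau_\pm/\tau_\pm(\mathbb R)$. Let $f(x)$ be the distance from $\langle u_0,x\rangle$ to $\rho\operatorname{supp}\tau_+$. Then $Q_+^0f=0$ and $Q_-^0f\ge\rho\kappa$. Rounding changes each of these expectations by at most $b$. Le Cam's bound gives
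$$\mathfrak W_\eta\ge\frac\rho4\big(\kappa-2d^{-1/2}\big).\tag{12}$$

*Step 6: the term $\lambda_n^2$ for clustering.* Take
$$\nu_\pm=\frac\kappa4\tau_\pm+\frac{1-\pi_0}2(\delta_{-1}+\delta_1),\qquad \pi_0=\frac\kappa4\tau_+(\mathbb R)\le\frac14,$$
and let $\bar\nu=(\nu_++\nu_-)/2$. The laws $\nu_\pm$ are mirror images with equal means, so they are centred. All three laws have the same second moment and the same absolute mean $m_1\in[3/4,1]$.

For a centred law on the line, an optimal two-point codebook consists of the conditional means on the two sides of a threshold. Hence $R^*=\mathbb E\xi^2-\max_tG(t)$, where
$$G(t)=\frac{(\mathbb E\,\xi\mathbf 1_{\xi>t})^2}{\mathbb P(\xi>t)\,\mathbb P(\xi\le t)}$$
and the maximum is over thresholds with nonzero denominator.

Under $\nu_\pm$, the masses of the two half-lines differ by at least $\kappa/8$, by (11). So $G(0)\ge m_1^2(1+\kappa^2/64)$.

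Under $\bar\nu$, we claim that $G\le m_1^2$. By symmetry it suffices to take $0\le t<1$. On $(0,1)$, the atoms of $\bar\nu$ have mass at most $\kappa/8$ and lie at odd multiples of $\kappa/2$. Thus $\bar\nu((0,x])\le x/4$ for $x<1$. With $q=\bar\nu((0,t])$, it follows that
$$A:=\int_{(0,t]}\xi\,d\bar\nu=\int_0^t\big(q-\bar\nu((0,x])\big)dx\ge\int_0^{4q}(q-x/4)\,dx=2q^2 .$$
Hence $0\le1-2A/m_1\le1-4q^2$, and
$$G(t)=m_1^2\,\frac{(1-2A/m_1)^2}{1-4q^2}\le m_1^2 .$$

Every two-point codebook on the line therefore satisfies
$$\mathcal E_{\nu_+}+\mathcal E_{\nu_-}\ge2R_{\bar\nu}^*-R_{\nu_+}^*-R_{\nu_-}^*\ge\frac{2m_1^2\kappa^2}{64}\ge\frac{\kappa^2}{64}.$$
Projecting the centres on $\mathbb Ru_0$ can only lower the risks for $Q_\pm^0$. So $\mathcal E_{Q_+^0}+\mathcal E_{Q_-^0}\ge\rho^2\kappa^2/64$ for all two-point codebooks in $\mathbb R^d$.

It remains to pass to the rounded sources. Apply Lemma 6 to $Q_\pm^0$, with two centres, level $b$ and $V=0$. Its left inequality gives $\max_{\mathbf c}\mathbb E\phi_{\mathbf c}(Y)\ge\Phi^*$. Its right inequality then gives
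$$\mathcal E_{Q_\pm}(\mathbf c)\ge\tfrac12\mathcal E_{Q_\pm^0}(\mathbf c)-16b^2 .$$
By Le Cam's bound and Step 1,
$$\mathfrak R_\eta\ge\frac{\rho^2}{4(k-1)}\Big(\frac{\kappa^2}{128}-\frac{32}d\Big).\tag{13}$$

Finally, $\max(\alpha,\kappa)\ge c\,\delta_n$ for a constant $c$ depending only on $k$ and $\iota$. Since $\rho\le1/4$, part (ii) follows from (10), (12) and (13). ∎

### 6.9 Proof of Corollary 9

Below, $\lesssim$ hides constants that depend on $k$, $\sigma_0$ and $\iota$. Since $\lambda_n\ge\min(1,\sigma_0)/L$, the choice $\lambda=\max(\lambda_n,n^{-1/(10k)})$ satisfies $\lambda\lesssim\lambda_n$. Also $1+\sigma\lesssim\sigma$ and $a\lesssim\min(a,\sigma)$.

Theorem 7 and the trivial bound $\mathfrak R\le1$ give $\mathfrak R\lesssim a^2+\delta_n^2$. Every regular noise satisfies (NA), so $\mathfrak R_\eta\le\mathfrak R$. Using Theorem 8 and $1/d\le a^2$, we obtain
$$a^2+\delta_n^2\ \lesssim\ a^2+\mathfrak R_\eta\ \lesssim\ \mathfrak R\ \lesssim\ a^2+\delta_n^2 .$$
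Taking $\eta$ Gaussian shows that the constants in $\mathfrak R\asymp a^2+\delta_n^2$ do not depend on $\iota$. The argument for $\mathfrak W$ is the same, with Theorem 5 in place of Theorem 7. ∎
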